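# Sharp Conditions for the Convergence of On-Line Weight Noise Injection Training of MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Weight noise injection with weight decay is a long-standing method for training fault tolerant multilayer perceptrons (MLPs). Sum, Leung and Ho stated that, with one hidden layer, its multiplicative form (MWN-WD) and its additive form (AWN-WD) both converge with probability one. This paper corrects that statement and extends it to every depth. Let $L$ be the number of weight layers, $\alpha>0$ the decay constant, $S$ the noise variance and $\mu_t$ a nonsummable step size. Suppose that $\mu_t(\log t)^{L/2}\to0$. On every data set and for small enough $S$, AWN-WD then converges for every $\alpha$, and MWN-WD converges for all but finitely many $\alpha$. The step size condition is exact. The other two restrictions on MWN-WD cannot be removed either. For every $\alpha$ there is one data set on which, for all small $S>0$, it fails to converge with positive probability. For every $\alpha$ and every $S>0$, a suitable data set makes its mean update imitate an arbitrary vector field.

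## I. INTRODUCTION

Murray and Edwards [2] observed that perturbing the weights during back-propagation improves the fault tolerance of an MLP. Objective functions for such algorithms were studied by An [3] and by Ho, Leung and Sum [4]. Convergence of MWN-WD with $m$ hidden nodes was stated in [5] for $\alpha>m\sqrt S$.

Sum, Leung and Ho [1] stated much more for one hidden layer. Their Theorems 1 and 2 assert almost sure convergence whenever $0<\alpha\mu_t<1$, with $S<1$ for MWN-WD. Their Theorems 3 and 4 assert that the limit is a local minimum when the noise is small and the steps vanish.

These arguments have two gaps. The inequality $\mathbb E_t\beta_{t+1}\le(1-\alpha\mu_t)\beta_t$ in [1, (51)] does not make a signed process $\beta_t$ a supermartingale. Also, the exact mean update of MWN-WD need not be a gradient. We show that the conclusion for MWN-WD can fail even with Robbins–Monro steps.

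General results do not settle the question. Tadić [7] and Dereich and Kassing [8] prove convergence of bounded trajectories, with gradient-like drift and sufficiently fast step decay. For biased gradients, Tadić and Doucet [9] obtain convergence to a neighbourhood of the critical set. Qiu et al. [10] exclude unstable limits when the update maps are invertible and have equicontinuous Jacobians. Nguyen et al. [11] find sharp polynomial step size thresholds under moment assumptions on the noise.

The contributions of this paper are as follows.

1. At every depth and for small noise, both algorithms converge (Theorems 1 and 2), with no assumption of bounded weights or on the data. MWN-WD can fail only near a critical point whose Hessian has corank at least two. Outside finitely many $\alpha$, random initialization leads to within $O(S)$ of a strict local minimum, under a slightly stronger step size condition (Theorem 3).
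2. Corank two does cause failure, at arbitrarily small noise (Theorem 4). At any fixed noise level, MWN-WD can imitate any vector field (Theorem 5).
3. The exact step size threshold is $(\log t)^{-L/2}$ (Theorem 6).

Sections II and III describe the network and the algorithms. Sections IV and V prove convergence, and Section VI locates the limit. Section VII gives the counterexamples. Section VIII discusses the step size, and Section IX concludes.

## II. BACKGROUND

Fix any data set $\{(x_k,y_k)\}_{k=1}^N\subset\mathbb R^n\times\mathbb R$. The letter $C$ denotes constants that may change from line to line.

### A. Network Model

Let $\sigma(u)=1/(1+e^{-u})$ and $L\ge2$. The network has arbitrary widths and is given by
$$z^0=x,\qquad u^l=A_lz^{l-1}+c_l,\qquad z^l=\sigma(u^l)\quad(1\le l<L),\qquad f(x,w)=d^Tz^{L-1}.$$
The model of [1] is the case $L=2$. Put $\theta_l=(A_l,c_l)$ and $w=(d,\theta_{L-1},\dots,\theta_1)\in\mathbb R^\nu$. Let $w_{>l}$ collect the weights above layer $l$, and let $\ell_k(w)=\frac12(y_k-f(x_k,w))^2$.

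Since $\sigma'=\sigma(1-\sigma)$, back-propagation gives two facts.

**(P1)** $\nabla_d\ell_k=(f-y_k)z^{L-1}$. The gradient $\nabla_{\theta_l}\ell_k$ is a polynomial in the hidden outputs and $w_{>l}$, of degree at most $L$ in $w_{>l}$.

**(P2)** Every derivative of $\ell_k$ is a polynomial in the hidden outputs and $w$. Differentiating a hidden output raises the degree in $w$ by at most $L-2$, so $\nabla^2\ell_k$ has degree at most $2L-2$ in $w$.

### B. Weight Decay Objective

Noise-free weight decay training has the objective
$$V(w)=\frac1N\sum_k\ell_k(w)+\frac\alpha2|w|^2 .$$
Let $\mathcal E$ be the set of $\alpha>0$ for which $V$ has a critical point with singular Hessian. The question of whether weight decay removes such points was raised in [12].

We need an auxiliary lemma, which rests on Ax's theorem [13]: *if $u_1,\dots,u_q$, $q\ge1$, are holomorphic germs in one variable and the $u_i-u_i(0)$ are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_q,e^{u_1},\dots,e^{u_q})$ has transcendence degree at least $q+1$ over $\mathbb C$.*

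**Lemma 1:** (a) For every $\alpha>0$, $V$ has finitely many critical points, and each is an isolated zero of the holomorphic extension of $\nabla V$. (b) The set $\mathcal E$ is finite.

**Proof:** Consider a holomorphic arc $s\mapsto(w(s),\alpha(s))$ on which $\nabla V=0$, with $w(0)$ real and $\alpha(0)>0$. Let $F$ be the field of meromorphic germs generated over $\mathbb C$ by the outputs of all hidden nodes on all samples.

Treat these outputs as coefficients, replace $\alpha$ by an indeterminate $\lambda$, and solve $\nabla V=0$ from the top layer down. With $z_k=z^{L-1}(x_k)$,
$$\hat d=(\lambda I+\Gamma)^{-1}\frac1N\sum_ky_kz_k,\qquad \Gamma=\frac1N\sum_kz_kz_k^T .$$
By (P1), $\hat\theta_l$ is $\lambda^{-1}$ times a polynomial in $\hat w_{>l}$. Thus the entries of $\hat w(\lambda)$ lie in $F(\lambda)$ and vanish at $\lambda=\infty$. Their denominators are products of powers of $\lambda$ and $\det(\lambda I+\Gamma)$. These are nonzero at $\lambda=\alpha$, as one sees at $s=0$. Hence $w=\hat w(\alpha)$.

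*We claim that the arc is constant if $\alpha$ is algebraic over $F$.* Choose preactivations $u_1,\dots,u_q$ that form a basis, modulo constants, of the $\mathbb Q$-span of all preactivations. Every hidden output is algebraic over $\mathbb C(e^{u_1},\dots,e^{u_q})$, so $F(\alpha)$ has transcendence degree at most $q$. But $F(\alpha)$ contains $w$, hence every $u_i$, and it contains every $e^{u_i}$. Ax's theorem forces $q=0$. Then $F(\alpha)=\mathbb C$, which proves the claim.

(a) A nonisolated complex zero would lie on a nonconstant holomorphic arc of zeros with $\alpha$ fixed. The claim excludes this. At a real critical point, $d^T\nabla_dV=0$ gives $\alpha|d|^2\le\max_k y_k^2/4$, and (P1) then bounds the other layers in turn. The critical set is therefore compact and discrete.

(b) The set $\mathcal E$ is definable in the real exponential field. By Wilkie's theorem [14], it is a finite union of points and intervals. The degenerate critical pairs $(w,\alpha)$ form a real analytic set, which is a countable union of connected analytic manifolds. So if $\mathcal E$ were infinite, there would be an analytic arc of such pairs with $\alpha$ nonconstant.

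Using (P2), write $\nabla^2V=\alpha I+H(w)$ along this arc, with $H$ polynomial over $F$. The rational function $\det(\lambda I+H(\hat w(\lambda)))$ has leading term $\lambda^\nu$ at infinity, so it is nonzero. It vanishes at $\lambda=\alpha$. Thus $\alpha$ is algebraic over $F$, contradicting the claim. **Q.E.D.**

## III. TRAINING WITH WEIGHT NOISE AND WEIGHT DECAY

### A. MWN-WD and AWN-WD Algorithms

Let $k_t$ be uniform on $\{1,\dots,N\}$ and let $g_t\sim\mathcal N(0,I_\nu)$. These variables and $w_0$ are mutually independent. Write $\omega_t=(k_t,g_t)$. Let $\mathcal F_t$ be generated by $w_0,\omega_0,\dots,\omega_{t-1}$, and put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The update is
$$w_{t+1}=w_t+\mu_tG(w_t,\omega_t),\qquad G(w,k,g)=-(\nabla\ell_k)(\tilde w)-\alpha w,\tag{1}$$
where, with $\otimes$ the entrywise product,
$$\tilde w=w+\sqrt S\,g\otimes w\quad\text{(MWN-WD)},\qquad \tilde w=w+\sqrt S\,g\quad\text{(AWN-WD)}.$$
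Put $\gamma_t=1+|g_t|$. For bounded $w$ and $S$, (P1) and (P2) give
$$|G(w,\omega_t)|\le C\gamma_t^L,\qquad \|D_wG(w,\omega_t)\|\le C\gamma_t^{2L}.\tag{2}$$

The exact mean update is $h_S(w)=\mathbb EG(w,\omega_t)$. By (P2) and Gaussian integration by parts, it is smooth in $(w,S)$ for $S\ge0$, and
$$h_S=-\nabla V-\tfrac S2\mathcal A\nabla V+O(S^2)\tag{3}$$
locally, with all $w$-derivatives. Here $\mathcal A=\sum_iw_i^2\partial_i^2$ for MWN-WD and $\mathcal A=\sum_i\partial_i^2$ for AWN-WD. For AWN-WD we have exactly $h_S=-\nabla\bar V$, where $\bar V(w)=\mathbb EV(w+\sqrt Sg)$.

### B. Step Sizes

Throughout, the steps are deterministic, $0<\alpha\mu_t<1$, and $\sum_t\mu_t=\infty$. Put $T(t,t')=\sum_{s=t}^{t'-1}\mu_s$. For $q\ge1$, consider the condition
$$(\mathrm C_q)\qquad\sum_t\exp(-\epsilon\mu_t^{-1/q})<\infty\quad\text{for every }\epsilon>0 .$$
The case $q=1$ is classical for sub-Gaussian noise [6]. Condition $(\mathrm C_q)$ implies $\mu_t\to0$. It holds if some power of $\mu_t$ is summable, and also if $\mu_t(\log t)^q\to0$. For nonincreasing steps it is equivalent to the latter, because nonincreasing summable terms are $o(1/t)$.

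Call a sequence $X_t$ *negligible* if for every $\epsilon>0$ there is $t_0$ such that
$$\Big|\sum_{s=t}^{t'-1}\mu_sX_s\Big|\le\epsilon\,(1+T(t,t'))\quad\text{for all }t'>t\ge t_0.\tag{4}$$

**Lemma 2:** Assume $(\mathrm C_q)$. Let $Y_t$ be $\mathcal F_{t+1}$-measurable with $|Y_t|\le C\gamma_t^{2q}$, and put $X_t=Y_t-\mathbb E_tY_t$. For each $\epsilon>0$ and every large enough deterministic $t_0$, (4) has conditional probability at least $1-\epsilon$ given $\mathcal F_{t_0}$. In particular, $X_t$ is almost surely negligible.

**Proof:** It suffices to treat scalars. There are $\kappa_0,K>0$ with $\mathbb E_t[(1+X_t^2)\exp(\kappa_0|X_t|^{1/q})]\le K$. Put $X_t'=X_t\mathbf 1\{\mu_t|X_t|\le1\}$. Then
$$|\mathbb E_tX_t'|\le K\mu_t,\qquad \Pr(X_t'\ne X_t\mid\mathcal F_t)\le K\exp(-\kappa_0\mu_t^{-1/q}).$$

Cut the times from $t_0$ on into consecutive blocks of total step between 1 and 2. In a block with largest step $\bar\mu\le1$, put $\lambda=\kappa\bar\mu^{-1/q}$, where $0<\kappa\le\kappa_0$. Then $\lambda\mu_t|X_t'|\le\kappa|X_t|^{1/q}$. From $e^y\le1+y+y^2e^{|y|}$ we get
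$$\mathbb E_te^{\pm\lambda\mu_tX_t'}\le\exp\big(K\mu_t^2(\lambda+\lambda^2)\big).$$
Over the block, these exponents sum to at most $2K\lambda(\bar\mu+\kappa)$. This is at most $\lambda\epsilon/8$ if $\kappa$ is small and $t_0$ is large.

By the maximal inequality for nonnegative supermartingales, all initial sums of $\mu_tX_t'$ in the block have modulus at most $\epsilon/4$, except with probability $2e^{-\lambda\epsilon/8}$. By $(\mathrm C_q)$, the exceptional probabilities for all blocks and all truncations total at most $\epsilon$ when $t_0$ is large. An interval consists of at most $T(t,t')$ full blocks and two partial ones, which gives (4). **Q.E.D.**

We will use the following consequence of (4). Suppose that for $t\ge t_0$,
$$\Phi_{t+1}\le\Phi_t+\mu_t(m_t+X_t),\qquad m_t\le C,\qquad m_t\le-\beta\ \text{ whenever }\Phi_t\ge R,\tag{5}$$
and that (4) holds with $\epsilon<\beta$. Summing (5) shows that $\Phi_t<R$ at some time. From then on, summing from the most recent such time gives
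$$\Phi_t\le R+\epsilon+(C+\epsilon)\sup_{s\ge t_0}\mu_s.\tag{6}$$

## IV. CONVERGENCE OF MWN-WD ALGORITHM

As in [1], the output weights are treated before the hidden weights. All arguments in this section apply to both kinds of noise.

### A. Boundedness of $w_t$

**Lemma 3:** For every $\alpha>0$ and $\bar S<\infty$ there is a constant $R$, independent of the steps and of $w_0$, with the following property. If $S\le\bar S$ and $(\mathrm C_{L/2})$ holds, then $\limsup_t|w_t|\le R$ almost surely. All zeros of $h_S$ also lie in this ball.

**Proof:** The $d$-component of $G$ is $G_d=(y_k-\tilde d^T\tilde z)\tilde z-\alpha d$, where $\tilde z$ is the perturbed last hidden layer. The noise on $d$ is centred and independent of $(k,\tilde z)$. Hence
$$\mathbb E[d^TG_d]\le\tfrac14\max_ky_k^2-\alpha|d|^2,\qquad |G_d|\le C\gamma_t(1+|d|).\tag{7}$$
Put $\Phi_t=\log(1+|d_t|^2)$. By concavity, $\Phi_{t+1}\le\Phi_t+\mu_tY_t$, where
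$$Y_t=\frac{2d_t^TG_d+\mu_t|G_d|^2}{1+|d_t|^2},\qquad |Y_t|\le C\gamma_t^2 .$$
By (7), $\mathbb E_tY_t\le-\alpha$ when $t$ is large and $|d_t|$ exceeds a fixed constant. Lemma 2 and (6) now give a deterministic bound on $\limsup|d_t|$.

Suppose inductively that $\limsup|w_{>l,t}|<R'$, and put
$$Y_t=-\mathbf 1\{|w_{>l,t}|\le R'\}\,\nabla_{\theta_l}\ell_{k_t}(\tilde w_t).$$
By (P1), $|Y_t|\le C\gamma_t^L$, whatever the size of the remaining weights. Eventually $\theta_{l,t+1}=(1-\alpha\mu_t)\theta_{l,t}+\mu_tY_t$. The products $\prod_{s<j<t'}(1-\alpha\mu_j)$ lie in $[0,1]$ and increase with $s$. Lemma 2 and summation by parts therefore give
$$|\theta_{l,t'}|\le e^{-\alpha T(t,t')}|\theta_{l,t}|+C$$
for large $t$ and $T(t,t')\le2$, with deterministic $C$. Iterating over blocks bounds $\limsup|\theta_{l,t}|$.

At a zero of $h_S$, (7) bounds $d$, and (P1) bounds the other layers in turn. **Q.E.D.**

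### B. Zeros of the Mean Update

**Lemma 4:** Every critical point $p$ of $V$ has a fixed neighbourhood in which $h_S$ has finitely many zeros for each small $S\ge0$.

**Proof:** Let $\mathcal M$ be the ring of smooth germs in $(w,s)$ at $(p,0)$, modulo the components of $h_{s^2}(w)$. By Lemma 1(a) and the analytic Nullstellensatz, the ideal generated by $\nabla V$ contains all monomials in $w-p$ of some degree. Thus $\mathcal M/s\mathcal M$ is finite-dimensional.

Malgrange's preparation theorem [15, Ch. IV] says that a finitely generated module with this property is finitely generated over the smooth germs in $s$ alone. Apply the Cayley–Hamilton theorem to multiplication by a coordinate $w_i$. It gives a monic polynomial in $w_i$, with coefficients depending only on $s$, that vanishes at all nearby zeros of $h_{s^2}$. For fixed $s$, each coordinate of such a zero has finitely many possible values. **Q.E.D.**

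### C. Existence of $\lim_{t\to\infty}w_t$

A compact invariant set of a flow is *internally chain transitive* (ICT) if, for all $\epsilon,T>0$, any two of its points are joined by a chain of orbit segments inside it, with durations at least $T$ and jumps smaller than $\epsilon$. We use two results from Benaïm [6].

**(F1)** Let $w_{t+1}=w_t+\mu_t(h(w_t)+X_t)$, with $h$ smooth, $\mu_t\to0$, $\sum\mu_t=\infty$, $w_t$ bounded and $X_t$ negligible. Then the set $\Lambda$ of limit points of $w_t$ is connected and ICT for $\dot w=h(w)$ (Proposition 4.1 and Theorem 5.7).

**(F2)** An ICT set of the gradient flow of a smooth function consists of critical points, and the function is constant on it (Proposition 6.4 with Sard's theorem).

Under $(\mathrm C_{L/2})$, (F1) applies almost surely to (1) with $h=h_S$, for every $S$. This follows from Lemma 3 and from Lemma 2 applied to $\mathbf 1\{|w_t|\le R+1\}G(w_t,\omega_t)$.

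**Theorem 1:** Fix the network, the data and $\alpha>0$. For each small enough $\rho>0$ there is $S_0>0$ with the following property. If $0\le S<S_0$ and $(\mathrm C_{L/2})$ holds, then from any initialization, with probability one:

1. $w_t$ eventually stays within $\rho$ of a single, possibly random, critical point $p$ of $V$;
2. if $\dim\ker\nabla^2V(p)\le1$, then $w_t$ converges to a zero of $h_S$.

In particular, MWN-WD converges with probability one whenever $\alpha$ is outside the finite set $\mathcal E$.

**Proof:** Take $R$ from Lemma 3 with $\bar S=1$. We first show that, for small $S$, every connected ICT set of $h_S$ in $\{|w|\le R\}$ lies in the open $\rho$-ball about one critical point.

Otherwise there are counterexamples $\Lambda_j$ with $S_j\to0$. Pass to a Hausdorff limit $\Lambda_\infty$. The flows converge uniformly on bounded time intervals, so $\Lambda_\infty$ is connected and invariant for $-\nabla V$. It is also ICT: subdivide a chain in $\Lambda_j$ into segments of duration between $T$ and $2T$, and move their starting points to nearby points of $\Lambda_\infty$. By (F2) and Lemma 1, $\Lambda_\infty$ is a single critical point. This is a contradiction, and (F1) gives part 1.

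For part 2, consider the system $\dot w=h_{s^2}(w)$, $\dot s=0$ near $(p,0)$. Since the Hessian is symmetric, its centre subspace is $\ker\nabla^2V(p)\times\mathbb R$. By the centre manifold theorem [16], all complete orbits that stay near $(p,0)$ lie on one $C^1$ graph over this subspace. For small $\rho$ and $S$, the connected set $\Lambda$ is therefore a point or an arc.

If $\Lambda$ were an arc, it would contain a nonstationary point $x$, by Lemma 4. Orient the arc so that $x$ moves to the right. The flow preserves order. So in any time at least 1, it carries every point at or to the right of $x$ at least a fixed distance to the right of $x$. No chain with small jumps can then return to $x$, contradicting (F1). Hence $\Lambda$ is one invariant point. **Q.E.D.**

## V. CONVERGENCE OF AWN-WD ALGORITHM

For additive noise, no decay constant has to be excluded.

**Theorem 2:** Let $\alpha>0$ and $S\ge0$, and assume $(\mathrm C_{L/2})$. For AWN-WD, with probability one, $\bar V(w_t)$ converges and $\nabla\bar V(w_t)\to0$. Moreover, $w_t$ converges with probability one in each of the following cases:

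1. $S<S_0$;
2. $S$ is arbitrary and $\mu_t=\mu_0(t+1)^{-a}$ with $2/3<a\le1$.

**Proof:** The first assertion follows from (F1) and (F2). In case 1, Theorem 1 and Lemma 4 show that the connected set $\Lambda$ is finite, so it is a point.

For case 2 we use the main theorem of [8]. With these steps, stochastic gradient descent on an analytic function converges almost surely on the event that the iterates and the conditional fourth moments of the martingale noise stay bounded. Lemma 3 and (2) give this event probability one. For $S>0$, $\bar V$ is analytic because it is the Gaussian convolution of a polynomially bounded function. For $S=0$ it equals $V$. **Q.E.D.**

## VI. LOCATION OF THE LIMIT

Multiplicative noise vanishes on zero weights, so it need not excite an unstable direction. We use random initialization instead, following the pathwise viewpoint of [10]. Our update maps need not be invertible. We only show that they are nonsingular, as is done for gradient descent in [17].

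**Lemma 5:** Assume $(\mathrm C_L)$ and let $w_0$ have a density. For either algorithm and any $S$, almost surely $w_t$ does not converge to a point at which $Dh_S$ has an eigenvalue with positive real part.

**Proof:** *Each $w_t$ has a density.* For fixed $k$, the Jacobian determinant of the update is analytic in $(w,g)$. Take $g=0$, send the last hidden biases to $-\infty$, and set all other weights to zero. Then $\nabla^2\ell_k\to0$, so the determinant tends to $(1-\alpha\mu_t)^\nu\ne0$. Hence, for almost every $g$, the update is a local diffeomorphism off a null set, and preimages of null sets are null. Induction on $t$ gives the assertion.

*An expanding cone.* Let $p$ be a point as in the statement, and put $J=Dh_S(p)$. Split $\mathbb R^\nu=U^+\oplus U^-$ according to eigenvalues of $J$ with positive and nonpositive real part. Choose $\kappa>0$ and an inner product making the splitting orthogonal, such that $\langle v,Jv\rangle\ge4\kappa|v|^2$ on $U^+$ and $\langle v,Jv\rangle\le\kappa|v|^2$ on $U^-$. For small $\eta>0$, every matrix $M$ with $\|M-I-\eta J\|\le\kappa\eta/2$ satisfies
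$$|v^-|\le|v^+|\quad\Longrightarrow\quad|(Mv)^-|\le(1+3\kappa\eta)|v^+|\le|(Mv)^+|.\tag{8}$$

Let $\mathcal B$ be a closed ball centred at $p$, and put
$$J_t=D_wG(p,\omega_t),\qquad r_t=\sup_{w\in\mathcal B}\|D_wG(w,\omega_t)-J_t\|.$$
By dominated convergence, we can choose $\mathcal B$ so that $\mathbb Er_t\le\kappa/4$. Cut time into deterministic consecutive blocks whose total steps tend to $\eta$. By (2), Lemma 2 applies to $J_t$, $r_t$ and $\|J_t\|$.

Take two trajectories in $\mathcal B$ driven by the same noise. Over a block, their difference is multiplied by $M=\prod(I+\mu_tJ_t')$, where $\|J_t'-J_t\|\le r_t$. Expanding the product gives, almost surely and uniformly over such pairs,
$$\|M-I-\eta J\|\le\kappa\eta/4+C\eta^2+o(1).$$
Thus, for a small fixed $\eta$, (8) holds on all late blocks.

*Trapped points form a null set.* For a block endpoint $t$, let $\Sigma_t$ be the closed set of states at time $t$ whose trajectories stay in $\mathcal B$ forever. If $t$ is late enough, two distinct points of $\Sigma_t$ cannot differ by a vector in $U^+$, since (8) would drive them apart. By Fubini's theorem, $\Sigma_t$ is then Lebesgue null.

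The set $\Sigma_t$ depends only on $\omega_t,\omega_{t+1},\dots$, so it is independent of $w_t$. Hence the event that $\Sigma_t$ is null and contains $w_t$ has probability zero. It follows that almost surely $w_t$ does not eventually stay in $\mathcal B$. The interiors of countably many such balls cover all the points in question. **Q.E.D.**

**Theorem 3:** Let $\alpha\notin\mathcal E$, let $S$ be small enough, assume $(\mathrm C_L)$, and let $w_0$ have a density. With probability one, either algorithm converges to a point
$$p_S=p-\tfrac S2\,\nabla^2V(p)^{-1}\mathcal A\nabla V(p)+O(S^2),$$
where $p$ is a local minimum of $V$ with positive definite Hessian. For AWN-WD, $p_S$ is a strict local minimum of $\bar V$.

**Proof:** By (3) and the implicit function theorem, $h_S$ has exactly one zero $p_S$ near each critical point $p$. This zero has the stated expansion, and $Dh_S(p_S)=-\nabla^2V(p)+O(S)$. Theorem 1 gives convergence to one of these zeros. Lemma 5 excludes each $p$ whose Hessian has a negative eigenvalue. For AWN-WD, $\nabla^2\bar V(p_S)=-Dh_S(p_S)$ is then positive definite. **Q.E.D.**

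## VII. COUNTEREXAMPLES FOR MWN-WD

### A. Methodology

A *trapping region* of a vector field $Z$ is a nonempty compact set $K=\{\Phi\le1\}$, where $\Phi$ is smooth and $\nabla\Phi\cdot Z<0$ on $\{\Phi=1\}$. In this section $w_0$ has an everywhere positive density, for example a Gaussian one.

**Lemma 6:** Let $S>0$ and assume $(\mathrm C_{L/2})$. If $K$ is a trapping region of $h_S$, then with positive probability MWN-WD eventually stays in $K$.

**Proof:** Modify $\Phi$ away from $K$ so that it is constant outside a compact set. Choose $R<1$ and $\beta>0$ such that $\{\Phi<R\}$ is nonempty and $\nabla\Phi\cdot h_S\le-2\beta$ on $\{R\le\Phi\le1\}$. Put
$$Y_t=\mathbf 1\{w_t\in K\}\,(\Phi(w_{t+1})-\Phi(w_t))/\mu_t .$$
Then $|Y_t|\le C\gamma_t^L$, and $\mathbb E_tY_t=\nabla\Phi\cdot h_S+O(\mu_t)$ on $K$. Apply Lemma 2 and (6) up to the exit time. For large $t_0$, a trajectory with $\Phi(w_{t_0})<R$ stays in $K$ with conditional probability at least $1/2$.

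If every entry of $g_t$ equals $-1/\sqrt S$, then $\tilde w_t=0$ and the update is an affine bijection. So some choice of $w_0,\omega_0,\dots,\omega_{t_0-1}$ gives $\Phi(w_{t_0})<R$. By continuity, this event has positive probability. **Q.E.D.**

**Lemma 7:** For $v\ge0$, let $\phi_v(u)=\mathbb E\sigma(u+\sqrt v\,g)$, with $g$ a standard scalar Gaussian. Then $\phi_v$ satisfies no nontrivial homogeneous linear differential equation with polynomial coefficients.

**Proof:** As $u\to\infty$, $\phi_v\to1$ and its derivatives decay exponentially. So the coefficient of $\phi_v$ in such an equation vanishes, and we have an equation for the Schwartz function $\phi_v'$. Its Fourier transform $e^{-v\xi^2/2}\pi\xi/\sinh(\pi\xi)$ then satisfies a nontrivial equation of the same kind. A solution can have poles only at zeros of the leading coefficient, but this function has infinitely many poles. **Q.E.D.**

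Both examples have one hidden node. Write $\theta=(a,c)$ and $\sigma_x(\theta)=\sigma(a^Tx+c)$. Up to an additive constant, $V/\alpha$ equals
$$W=\tfrac12|w|^2-dP+\tfrac12d^2Q,\qquad P=\frac1{\alpha N}\sum_ky_k\sigma_{x_k},\qquad Q=\frac1{\alpha N}\sum_k\sigma_{x_k}^2 .\tag{9}$$
The *$r$-jet* of a function at a point is its Taylor polynomial of order $r$ there.

### B. Fixed Data and Arbitrarily Small Noise

**Theorem 4:** For every $\alpha>0$ there are a data set for the 3–1–1 MLP and $S_1>0$ with the following property. For every $0<S<S_1$ and all steps satisfying $(\mathrm C_2)$, MWN-WD fails to converge with positive probability. The failure occurs near a strict local minimum of $V$ whose Hessian has corank two.

**Proof:** Use the orthonormal coordinates
$$s=\frac{a_1+a_2}{\sqrt2},\qquad \xi=\frac{a_1-a_2}{\sqrt2},\qquad \eta=a_3 .$$
Put $\tau=s-1$, $\zeta=(\xi,\eta)$ and $\chi=(d,s,c)$. Let $\theta^*$ be the point $s=1$, $c=0$, $\zeta=0$. The data will be invariant under $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$. Then $W$ is even in $\zeta$. The map $\zeta\mapsto-\zeta$ is a signed permutation of the weights, so it also commutes with $h_S$.

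*Step 1: A criterion.* Suppose that $W$ has a critical point $w^*=(\chi^*,0)$ with $H=\nabla^2_{\chi\chi}W(w^*)$ positive definite. Suppose also that local minimization over $\chi$ gives
$$\min_\chi W=W(w^*)+\tfrac14|\zeta|^4+O(|\zeta|^6).\tag{10}$$
Put $b=-\frac12\mathcal A\nabla W$, so that $h_S/\alpha=-\nabla W+Sb+O(S^2)$. Finally, suppose that the matrix
$$B=D_\zeta b_\zeta-D_\chi\nabla^2_{\zeta\zeta}W\,[H^{-1}b_\chi],\tag{11}$$
evaluated at $w^*$, has nonreal eigenvalues with positive real part.

Solve $(h_S)_\chi=0$ for $\chi=\chi(\zeta,S)$. The solution is even in $\zeta$, and $\chi(0,S)=\chi^*+SH^{-1}b_\chi+O(S^2)$. After substitution, $(h_S)_\zeta/\alpha$ is odd in $\zeta$. By (10) and (11), it equals
$$(SB-|\zeta|^2I)\zeta+O\big((S+|\zeta|^2)^2|\zeta|\big).$$
Since $B$ has no real eigenvalue, the first term has norm at least $\kappa(S+|\zeta|^2)|\zeta|$ for some $\kappa>0$. So for small $S\ge0$, the only zero of $h_S$ in a fixed ball about $w^*$ is $(\chi(0,S),0)$. The Jacobian there is block diagonal, with $\zeta$-block $\alpha SB+O(S^2)$. For small $S>0$ it has an eigenvalue with positive real part.

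By (10), $w^*$ is a strict local minimum, and the case $S=0$ shows that it is an isolated critical point. A small local sublevel set of $V$ is therefore a trapping region of $h_S$ for all small $S$. By Lemma 6, $w_t$ eventually stays there with positive probability. Any limit would be the unique zero by (F1), and Lemma 5 excludes that zero.

*Step 2: A polynomial model.* Let $W_0=\frac12|w|^2-dP_0$, where
$$P_0=1+\tau-\tfrac12\tau^2+\tfrac12|\zeta|^2+\tau\xi\eta+\tau^2\big(4\xi^2+\tfrac12\xi\eta+\tfrac52\eta^2\big)+p_4,$$
$$p_4=-\tfrac12\big(|\zeta|^4+|\zeta|^2\xi\eta+\xi^2\eta^2\big).$$
The point $(1,\theta^*)$ is critical. Put $\delta=d-1$. For $\delta,\tau=O(|\zeta|^2)$,
$$W_0-W_0(1,\theta^*)=\tfrac12\delta^2-\delta\tau+\tau^2+\tfrac12c^2-\tfrac12\delta|\zeta|^2-\tau\xi\eta-p_4+O(|\zeta|^6).$$
The quadratic form in $(\delta,\tau,c)$ is positive definite. Minimization gives the quartic term
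$$-\tfrac12\big(\tfrac12|\zeta|^4+|\zeta|^2\xi\eta+\xi^2\eta^2\big)-p_4=\tfrac14|\zeta|^4 ,$$
so (10) holds. In these coordinates,
$$\mathcal A=d^2\partial_d^2+c^2\partial_c^2+\eta^2\partial_\eta^2+\tfrac12(s^2+\xi^2)(\partial_s^2+\partial_\xi^2)+2s\xi\,\partial_s\partial_\xi .$$
At the critical point, $b_d=\frac14(-1+1)=0$ and $b_s=b_c=0$. The last three terms of $P_0$ then contribute, in order,
$$B=\begin{pmatrix}0&0\\1&0\end{pmatrix}+\begin{pmatrix}4&1/4\\1/4&5/2\end{pmatrix}-\begin{pmatrix}3&3/4\\3/4&3/2\end{pmatrix}=\begin{pmatrix}1&-1/2\\1/2&1\end{pmatrix}.$$
The eigenvalues are $1\pm i/2$.

*Step 3: Realization by data.* The 4-jets of the functions $\sigma_x$ at $\theta^*$ span all 4-jets. Otherwise, a nonzero polynomial with homogeneous parts $\pi_j$ would satisfy $\sum_j\pi_j(x,1)\sigma^{(j)}(a^{*T}x)=0$ for all $x$. Restricting to lines parallel to $a^*$ contradicts Lemma 7 with $v=0$.

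Choose a finite symmetric set of inputs whose jets span. Add $M$ copies of the input $(-M,-M,0)$ with label zero. As $M\to\infty$, the 4-jet of $Q$ at $\theta^*$ tends to zero. Choose the other labels so that $P$ and $P_0\sqrt{1+Q}$ have the same 4-jet. Averaging the labels over the symmetry preserves this property. By (9),
$$W(d,\theta)=W_0\big(d\sqrt{1+Q(\theta)},\theta\big)+O(|\theta-\theta^*|^5).$$
Thus $w^*=((1+Q(\theta^*))^{-1/2},\theta^*)$ is critical and $H$ is positive definite. Equation (10) also holds, because $W$ is even in $\zeta$. The matrix (11) depends continuously on $w^*$ and on the 4-jet of $W$ there, so it tends to the matrix of Step 2. Step 1 therefore applies for a large fixed $M$. **Q.E.D.**

### C. Arbitrary Dynamics at Any Noise Level

We now prescribe jets and rescale, a method used by Poláčik for parabolic equations [18]. Let $\mathbf 1$ be the all-ones vector.

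**Theorem 5:** Let $\alpha,S,\delta>0$ and $n\ge2$. Let $Z$ be any continuous vector field on $\mathbb R^{n+1}$ with a trapping region $K$. Then there are a data set for the $n$–1–1 MLP, constants $\epsilon,\lambda>0$, and a trapping region of $h_S$ on which
$$\vartheta:=(\theta-\mathbf 1)/\epsilon\in K,\qquad |\lambda^{-1}(h_S)_\theta-Z(\vartheta)|<\delta .$$
In particular, for every $\alpha,S>0$ there is a nonempty open set of data sets on which MWN-WD fails to converge with positive probability, for all steps satisfying $(\mathrm C_1)$.

**Proof:** Write $\langle P\rangle(\theta)=\mathbb EP(\tilde\theta)$. By (9),
$$\frac{(h_S)_d}{\alpha}=\langle P\rangle-d(1+\langle Q\rangle),\qquad \frac{(h_S)_\theta}{\alpha}=d\langle\nabla P\rangle-\frac{1+S}2d^2\langle\nabla Q\rangle-\theta .\tag{12}$$

*Step 1: The jets at $\mathbf 1$ of the pairs $(\langle\sigma_x\rangle,\langle\nabla\sigma_x\rangle)$ span all $\mathbb R^{n+2}$-valued jets of any given order.* Gaussian integration by parts gives
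$$\partial_i\langle P\rangle=\langle\partial_iP\rangle+S\theta_i\langle\partial_i^2P\rangle .$$
Hence, for a multi-index $\beta$, we have $\partial^\beta\langle P\rangle(\mathbf 1)=\langle q_\beta(\partial)P\rangle(\mathbf 1)$, where $q_\beta(\xi)$ is $S^{|\beta|}\xi^{2\beta}$ plus terms of lower degree. The polynomials $q_\beta$ and $\xi_iq_\beta$ have pairwise distinct leading monomials, so they are linearly independent.

A nonzero linear functional annihilating all the jets in question would therefore give a nonzero polynomial, with homogeneous parts $\pi_j$, such that for all $x$,
$$\sum_j\pi_j(x,1)\,\phi_v^{(j)}(u)=0,\qquad u=1+\sum_ix_i,\quad v=S(1+|x|^2).\tag{13}$$
Put $x=t\mathbf 1/\sqrt n+sx'$, where $x'$ is a unit vector orthogonal to $\mathbf 1$. Write $\pi_j(x,1)=\pi_j^+(t,s^2)+s\,\pi_j^-(t,s^2)$. Since $u$ and $v$ are even in $s$, (13) holds separately for the $\pi_j^+$ and the $\pi_j^-$.

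On a circle $t^2+s^2=R^2$, $v$ is fixed and $u=1+\sqrt n\,t$. Each of the two relations becomes a differential equation for $\phi_v$ with coefficients polynomial in $u$. It extends to all $u$ by analyticity, so Lemma 7 makes its coefficients zero. As $R$ and $x'$ are arbitrary, every $\pi_j$ vanishes. This contradiction completes Step 1.

*Step 2: Choice of labels.* By uniform approximation on $K$, we may take $Z$ to be a polynomial of degree at most $r$, with $r\ge2$. Fix finitely many inputs whose jets of order $2r$ span. This fixes $Q$. Choose the labels so that, to order $2r$ at $\mathbf 1$,
$$\langle P\rangle=1+\langle Q\rangle,\qquad \langle\nabla P\rangle=\theta+\tfrac{1+S}2\langle\nabla Q\rangle+\epsilon^rZ\big((\theta-\mathbf 1)/\epsilon\big).$$
These jets stay bounded as $\epsilon\to0$. The labels can therefore be kept bounded, and the Taylor remainders are uniform in $\epsilon$.

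Let $K=\{\Phi\le1\}$. Put $\psi=(d-1)/\epsilon^{r+1/2}$ and $\hat\Phi=\Phi(\vartheta)+\psi^2$. On $\{\hat\Phi\le1\}$, (12) gives
$$(h_S)_\theta/\alpha=\epsilon^r\big(Z(\vartheta)+O(\epsilon^{1/2})\big),\qquad (h_S)_d/\alpha=(1-d)(1+\langle Q\rangle)+O(\epsilon^{2r+1}).$$
Since $\langle Q\rangle\ge0$,
$$\nabla\hat\Phi\cdot h_S/\alpha\le\epsilon^{r-1}\big(\nabla\Phi\cdot Z+O(\epsilon^{1/2})\big)-2\psi^2 .$$
Choose $\kappa>0$ with $\nabla\Phi\cdot Z\le-\kappa$ on $\{1-\kappa\le\Phi\le1\}$. For small $\epsilon$, the right side is negative on $\{\hat\Phi=1\}$. Indeed, the first term is negative if $\psi^2\le\kappa$, and the second term dominates otherwise. This proves the first assertion, with $\lambda=\alpha\epsilon^r$.

*Step 3: Nonconvergence.* Take $n=2$, put $m=1-\vartheta_1^2-\vartheta_2^2$, and let
$$Z=(m\vartheta_1-\vartheta_2,\ m\vartheta_2+\vartheta_1,\ -\vartheta_3),\qquad \Phi=4(m^2+\vartheta_3^2).$$
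Then $K$ is a trapping solid torus on which $Z\ne0$. For small $\delta$, $h_S$ has a trapping region without zeros. This persists under small changes of the data. Lemma 6 and (F1) finish the proof. **Q.E.D.**

## VIII. DISCUSSIONS

### A. Necessity of the Step Size Condition

**Theorem 6:** Let $\alpha,S>0$, with any initialization.

1. If $(\mathrm C_{L/2})$ fails, then with probability one AWN-WD does not converge, and MWN-WD does not converge to any point whose coordinates are all nonzero.
2. If $\mu_t$ is nonincreasing, $(\mathrm C_1)$ fails and some $y_k\ne0$, then with probability one MWN-WD does not converge.

**Proof:** (1) For large $M$, consider the following set of perturbed weights. Take $d_1$, and $(A_l)_{11}$ for $2\le l<L$, in $[M,M+1]$. Take all other non-bias weights in $[0,1]$. Choose the biases layer by layer so that every preactivation on $x_1$ lies in $[0,1]$. This set has volume one and lies in a ball of radius $CM$. On it, all paths from the first hidden node to the output contribute nonnegatively, so
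$$\partial\ell_1/\partial(c_1)_1\ge(M/2-|y_1|)\,(\sigma'(1)M)^{L-1}.$$

Let $K$ be compact and, for MWN-WD, disjoint from the coordinate hyperplanes. For $w\in K$, the density of $\tilde w$ on the set above is at least $e^{-CM^2}$. Hence there are $\kappa,M_0>0$ with
$$\Pr\big(|G(w,\omega_t)|\ge\kappa M^L\big)\ge e^{-CM^2}\qquad(w\in K,\ M\ge M_0).$$
Take $M=M_0+\epsilon\mu_t^{-1/L}$. Since $(\mathrm C_{L/2})$ fails, these lower bounds have a divergent sum for small $\epsilon$. By the conditional Borel–Cantelli lemma, almost every trajectory that eventually stays in $K$ has $|w_{t+1}-w_t|\ge\kappa\epsilon^L$ infinitely often. The interiors of countably many such sets $K$ cover all the limits in question.

(2) For every $p$ there is $\omega$ with $G(p,\omega)\ne0$. If $d\ne0$ at $p$, then $G_d$ varies with the noise on $d$. If $d=0$, then $G_d=y_k\tilde z$. By continuity, there are a ball about $p$, a unit vector $v$, and a set of values of $\omega$ of probability $\varpi\in(0,1)$, on which $v^TG\ge\kappa>0$.

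Put $\beta=1/(2\log(1/\varpi))$. A run of $\lceil\beta\log t\rceil$ such values has probability at least $\varpi t^{-1/2}$. The interval $[t/2,t)$ contains on the order of $t/\log t$ disjoint trials. By the Borel–Cantelli lemma, it almost surely contains such a run for all large $t$. A trajectory staying in the ball moves by at least $\kappa\beta\mu_t\log t$ during the run. Since $\limsup\mu_t\log t>0$, it cannot converge. Countably many of these balls cover $\mathbb R^\nu$. **Q.E.D.**

Thus, for nonincreasing steps and $0<S<S_0$, AWN-WD satisfies
$$\Pr(w_t\text{ converges})=\begin{cases}1&\text{if }\mu_t(\log t)^{L/2}\to0,\\0&\text{otherwise.}\end{cases}\tag{14}$$
The same holds for MWN-WD when $L=2$, $\alpha\notin\mathcal E$ and some label is nonzero. In particular, the constant steps allowed in [1] do not give convergence.

For MWN-WD the exponent is also exact at greater depth. Take one sample whose label and input entries are nonzero. At a critical point of $V$, the residual $r=y-f$ is nonzero, since otherwise $w=0$ and $f=0$. Then $\alpha d=rz^{L-1}$. Going down the layers, all back-propagated errors $-\partial\ell/\partial u^l$ are positive, so no weight vanishes. By Lemma 3 and continuity, the same is true at all zeros of $h_S$ for small $S$.

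Any limit is such a zero, whatever the steps. Indeed, $\sum_t\mu_t^2/T(0,t+1)^2<\infty$, so the martingale strong law gives $(w_t-w_0)/T(0,t)\to h_S(\lim w_t)$ almost surely on convergent trajectories. Hence (14) holds for this data set when $\alpha\notin\mathcal E$ and $S>0$ is small.

### B. Decaying Noise

**Corollary 1:** Replace $S$ by any deterministic sequence $S_t\to0$. Under $(\mathrm C_{L/2})$, for every $\alpha>0$, both algorithms converge with probability one to a critical point of $V$.

**Proof:** Lemma 3 uses only an upper bound on the variance. The bias $h_{S_t}(w_t)+\nabla V(w_t)$ tends to zero, so it is negligible. Apply (F1), (F2) and Lemma 1(a). **Q.E.D.**

### C. Limitations

The threshold $S_0$ is not explicit, and Theorem 5 shows that for MWN-WD it must depend on the data. Theorem 3 uses $(\mathrm C_L)$, and we do not know whether $(\mathrm C_{L/2})$ suffices there. Networks with a sigmoid output node are not treated.

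## IX. CONCLUSION

With weight decay and steps satisfying $\mu_t(\log t)^{L/2}\to0$, weight noise injection keeps the weights bounded at every depth and noise level. For small noise, AWN-WD converges for every decay constant and MWN-WD for all but finitely many. The step size condition is exact. For MWN-WD, neither the exceptional decay constants nor the data-dependent bound on the noise can be removed, because its mean update need not be a gradient.
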